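\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\spec}{\mathrm{spec}}
\newcommand{\qrs}{q_{\mathrm{rs}}}
\newcommand{\qnrs}{q_{\mathrm{nrs}}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Residual connections can accelerate oversmoothing]{Residual connections can accelerate oversmoothing: sharp worst-case rates for bounded weights}
\author{Claude}
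\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Lin, Chen, Polyanskiy and Rigollet proved that residual connections slow down oversmoothing in linear graph neural networks for several families of i.i.d.\ weights. For general bounded weights, their guarantee comes from the triangle inequality and requires a step size of the order of the spectral gap. We show that this restriction cannot be removed. We determine the worst oversmoothing rate over all weight distributions of norm at most one, for every graph and every step size $\alpha$. It is at most $1/(1+\alpha)$, however small the gap, and it equals the triangle-inequality bound for singular aggregation matrices and for lazy walks. We also find the worst rate for mean-zero weights, give counterexamples of width two for arbitrarily small steps, and show that a distribution depending on the graph only through its gap can accelerate oversmoothing quadratically, but no more.
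\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A message-passing graph neural network (GNN) repeatedly averages the features of neighboring vertices. After many layers these features may become almost equal, which is known as \emph{oversmoothing}. Residual connections are a standard remedy. This paper asks how much protection they guarantee when only the size of the weights is known.

We work in the linear model of Chen, Lin, Chen, Polyanskiy and Rigollet \cite{CLCPR}. The features of $n$ vertices at layer $t$ are the columns of $x(t)\in\bR^{d\times n}$, and $d$ is called the width. The non-residual architecture is
\begin{equation}\label{eq:nrs}\tag{\textsf{nrs}}
x(t+1)=W^{(t)}x(t)P^\top,
\end{equation}
and the residual architecture with step size $\alpha>0$ is
\begin{equation}\label{eq:rs}\tag{\textsf{rs}}
x(t+1)=x(t)+\alpha W^{(t)}x(t)P^\top .
\end{equation}
Here $P$ is the transition matrix of a random walk on the graph, and the $W^{(t)}$ are independent copies of a random matrix $W$. Each architecture has an oversmoothing rate, $\qnrs$ or $\qrs$. It is the factor by which the relative spread of the features shrinks per layer, so a smaller rate means faster oversmoothing.

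Let $\lmax$ and $\lmin$ be the largest and smallest moduli of the eigenvalues of $P$ other than $1$. It is shown in \cite{CLCPR} that $\qnrs=\lmax$, and that
\begin{equation}\label{eq:source}
\qrs\ge\frac{1-\alpha\lmin}{1+\alpha}\qquad\text{if }\|W\|_2\le1\text{ and }\alpha\le1 .
\end{equation}
For a small spectral gap $1-\lmax$, this shows that residual connections help only when $\alpha=O(1-\lmax)$.

There is good reason to expect \eqref{eq:source} to be far from optimal. Its proof allows products of the matrices $I+\alpha W^{(t)}$ to grow as fast as possible while products of $I+\alpha\lambda W^{(t)}$ shrink as fast as possible, even if $\lambda$ is extremely close to $1$. This cannot happen for constant or commuting weights. For them, every $\alpha\le1$ helps as soon as $\lmax$ is an eigenvalue (Remark~\ref{rmk:commuting}). We show that it does happen for general i.i.d.\ weights.

\medskip
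\paragraph{\textbf{Related work}}
For GNNs without residual connections, exponential oversmoothing was established in \cite{OS,CW}, and the exact linear rate in \cite{CLCPR}.

For residual GNNs, \cite{SWJS} treats connections to the initial layer, and \cite{DH} treats Gaussian weights with depth-dependent steps. For a constant symmetric weight matrix, \cite{DRCMB} shows that either the lowest or the highest graph frequency dominates. The closest work is \cite{CLCPR}. Besides \eqref{eq:source}, it proves for real spectra that $\qrs>\qnrs$ for Gaussian weights at every step size, and that $\qrs=1$ for small, sign-symmetric, simultaneously diagonalizable weights. More recently, \cite{Bor} discusses Lyapunov exponents of residual networks without a graph, and \cite{Nav} notes that the benefit proved in \cite{CLCPR} depends on the distribution. We know of no earlier improvement of \eqref{eq:source}, and of no matching example apart from the elementary ones, such as $W=I$ when all nontrivial eigenvalues are nonpositive.

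Our constructions borrow several ideas. A rare factor that sends an expanding direction to a slower one can lower a Lyapunov exponent. This underlies the examples of Kifer \cite{Kif} and Halperin (see \cite{ST}), and the tangencies of Bezerra and Duarte \cite{BD}. Geometric near-eigenvectors of truncated shifts come from the theory of pseudospectra \cite{RT}. Lower bounds on Lyapunov exponents through subharmonicity go back to Herman \cite{Her}. Random scalar steps distributed like inverse Chebyshev nodes are known to accelerate gradient descent \cite{Kal,AP}. That acceleration needs long steps, whereas all our factors may be arbitrarily close to the identity.

\medskip
\paragraph{\textbf{Our contribution}}
Informally, for weights with $\|W\|_2\le1$ and steps $\alpha\le1$, we prove the following.
\begin{itemize}
\item \emph{Worst-case rate:} we compute $\inf_W\qrs$ for every $P$. It never exceeds $1/(1+\alpha)$. It equals the right side of \eqref{eq:source} if $P$ is singular or has nonnegative spectrum.
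\item \emph{Mean-zero weights:} for every $P$ with real spectrum, the infimum over mean-zero weights is exactly $\big((1-\alpha^2\lmin^2)/(1+\alpha^2)\big)^{1/2}$. The largest safe step is then of order $(1-\lmax)^{1/2}$.
\item \emph{Small width:} however small $\alpha$ is, residual connections of width two can be harmful on a barbell graph.
\item \emph{Unknown spectrum:} for fixed $\alpha$, one distribution gives $\qrs\le e^{-c\sqrt\delta}$ on all graphs with real spectrum and gap at least $\delta$. The order $\sqrt\delta$ is optimal.
\end{itemize}
The first two results follow from a description, up to approximation, of all values that the Lyapunov exponent of $I+\beta W$ can take on a finite set of $\beta$. The main tool is a way to imitate rare, very large scalar weights by matrices of norm at most one.

\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} evaluates them on examples, and Section~\ref{sec:conclusion} discusses their limitations.

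\section{Main Results}\label{sec:main}

Section~\ref{sec:worst} gives the sharp rates. Section~\ref{sec:restricted} considers distributions of prescribed width and distributions that are not tuned to the spectrum.

\subsection{Worst-case oversmoothing rate}\label{sec:worst}
We use the similarity measure and the assumptions of \cite{CLCPR}.

\begin{definition}[Vertex similarity measure]
For nonzero $x=(x_1,\dots,x_n)\in\bR^{d\times n}$ with mean column $\bar x$, let $\mu(x)=\sum_i\|x_i-\bar x\|_2^2\big/\sum_i\|x_i\|_2^2$.
\end{definition}

\begin{assumption}[Aggregation coefficients]
The matrix $P\in\bR^{n\times n}$, $n\ge2$, is primitive and row-stochastic.
\end{assumption}

\begin{assumption}[Weight matrices]
The $W^{(t)}$ are independent copies of a real random $d\times d$ matrix $W$ with $\bE\log^+\|W\|_2<\infty$.
\end{assumption}

Both assumptions are in force throughout this section. The set $\Sigma=\spec(P)\setminus\{1\}$ lies in the open unit disc, and $\lmax=\max_\Sigma|\lambda|$, $\lmin=\min_\Sigma|\lambda|$. For a complex random matrix $A$ with $\bE\log^+\|A\|_2<\infty$ and independent copies $A_1,A_2,\dots$, the top Lyapunov exponent \cite{FK60} is
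\begin{equation}\label{eq:L}
L(A)=\lim_{t\to\infty}\frac1t\log\|A_t\cdots A_1\|_2=\inf_{t\ge1}\frac1t\bE\log\|A_t\cdots A_1\|_2\in[-\infty,\infty),
\end{equation}
where the limit is almost sure. For $\beta\in\bC$ we put
\[
\gamma_W(\beta)=L(I+\beta W).
\]
This is $\log R(\beta,\mathbb P_W)$ in the notation of \cite{CLCPR}.

\begin{proposition}\label{prop:rates}
The following hold almost surely, for almost every $x(0)$.
\begin{itemize}
\item[(i)] If $L(W)>-\infty$, then along \eqref{eq:nrs} we have $\mu(x(t))^{1/2t}\to\qnrs:=\lmax$.
\item[(ii)] If $\max_{\lambda\in\spec(P)}\gamma_W(\alpha\lambda)>-\infty$, then along \eqref{eq:rs} we have
\begin{equation}\label{eq:q}
\mu(x(t))^{1/2t}\to\qrs:=\exp\Big(\max_{\lambda\in\Sigma}\gamma_W(\alpha\lambda)-\max_{\lambda\in\spec(P)}\gamma_W(\alpha\lambda)\Big).
\end{equation}
\end{itemize}
\end{proposition}

Part (i) is \cite[Theorem 2.4]{CLCPR}. Part (ii) is \cite[Theorem 2.5]{CLCPR} if $P$ is diagonalizable, and we remove that hypothesis in Section~\ref{sec:prelim}.

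Only the product $\alpha W$ enters \eqref{eq:rs}, so we normalize bounded weights by $\|W\|_2\le1$. We call $W$ \emph{centered} if $\bE W=0$, and \emph{sign-symmetric} if $W$ and $-W$ have the same law. We call $W$ \emph{admissible} if it is real, takes finitely many values, and satisfies $\|W\|_2\le1$ and $L(W)>-\infty$. All our examples are admissible, so the same weights have rate $\lmax$ without residual connections. Infima over $W$ range over all widths and over the laws for which \eqref{eq:q} is defined.

For a probability measure $\nu$ on the closed unit disc, let
\[
U_\nu(\beta)=\int\log|1+\beta w|\,d\nu(w).
\]

\begin{theorem}[Worst-case rate for bounded weights]\label{thm:bounded}
For every $P$ and every $\alpha>0$,
\[
\inf_{\|W\|_2\le1}\qrs=\frac{m_P(\alpha)}{1+\alpha},\qquad\text{where}\quad m_P(\alpha)=\inf_\nu\max_{\lambda\in\Sigma}e^{U_\nu(\alpha\lambda)}\le1 .
\]
The infimum is approached by admissible weights. If $\alpha\le1$, and either $0\in\Sigma$ or $\Sigma\subset[0,1)$, then $m_P(\alpha)=1-\alpha\lmin$, so that \eqref{eq:source} is sharp.
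\end{theorem}

The simple random walk has $0\in\Sigma$ whenever two vertices have the same neighbors. The lazy walk on an undirected graph always has $\Sigma\subset[0,1)$.

Common initializations are centered, so we consider this class separately.

\begin{theorem}[Worst-case rate for centered weights]\label{thm:centered}
Suppose that $P$ has real spectrum and $\alpha\le1$. Then
\[
\inf_{\|W\|_2\le1,\ \bE W=0}\qrs=\left(\frac{1-\alpha^2\lmin^2}{1+\alpha^2}\right)^{1/2}.
\]
The infimum is approached by admissible sign-symmetric weights.
\end{theorem}

Thus the conclusion $\qrs=1$ of \cite[Theorem 2.12]{CLCPR} fails as badly as a centered law allows once simultaneous diagonalizability is dropped. Comparing the two infima with $\lmax$ gives the exact range of safe steps.

\begin{corollary}\label{cor:threshold}
Let $\alpha\le1$.
\begin{itemize}
\item[(i)] Suppose that $0\in\Sigma$ or $\Sigma\subset[0,1)$. Then $\qrs\ge\lmax$ for all $W$ with $\|W\|_2\le1$ if and only if $\alpha(\lmax+\lmin)\le1-\lmax$.
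\item[(ii)] Suppose that $\Sigma\subset\bR$. Then $\qrs\ge\lmax$ for all centered $W$ with $\|W\|_2\le1$ if and only if $\alpha^2(\lmax^2+\lmin^2)\le1-\lmax^2$.
\end{itemize}
\end{corollary}

The strict form of the condition in (i) is the one used in the proof of \cite[Theorem 2.10]{CLCPR}. The condition printed in the statement of that theorem amounts to replacing $\lmax+\lmin$ by $\lmax-\lmin$. Part (i) shows that the version in the proof is the correct one.

Both theorems follow from the next result. It says that, on a finite set, $\gamma_W$ is constrained only by the determinant from below and by the norm from above.

\begin{theorem}[Possible Lyapunov exponents]\label{thm:profile}
Let $B\subset\bC\setminus\{0\}$ be finite and invariant under conjugation, and let $\ell(\beta)=\log(1+|\beta|)$.
\begin{itemize}
\item[(i)] If $\|W\|_2\le1$, then $U_\nu\le\gamma_W\le\ell$ on $\bC$, where $\nu$ is the expected empirical eigenvalue distribution of $W$.
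\item[(ii)] Conversely, let $y:B\to\bR$ satisfy $y(\bar\beta)=y(\beta)$ and $U_\nu\le y\le\ell$ on $B$ for some probability measure $\nu$ on the closed unit disc. For every $\varepsilon>0$ there is an admissible $W$ with $|\gamma_W-y|\le\varepsilon$ on $B$.
\item[(iii)] Both statements hold for sign-symmetric $W$ if $\ell(\beta)$ is replaced by $\frac12\log(1+|\beta|^2)$ and $B,y,\nu$ are invariant under negation.
\end{itemize}
\end{theorem}

For instance, $\nu=\delta_0$ allows any nonzero real eigenvalue of $P$ to be made the dominant frequency, at any step size. This contrasts with the dichotomy of \cite{DRCMB}.

\subsection{Restricted weight distributions}\label{sec:restricted}
The weights in Theorem~\ref{thm:profile} are wide and are tuned to the set $B$. Residual connections can still be harmful if either freedom is taken away.

\subsubsection{Prescribed width}

\begin{theorem}\label{thm:width}
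Suppose that $P$ has real spectrum and $\alpha\le1$. Let $k\ge2$ be an integer such that $P$ has at most $k$ distinct eigenvalues in $(1-1/k,1)$. For every $d\ge2$ there is an admissible $W$ of width $d$, taking at most $k+1$ values, with
\[
\qrs\le\exp\left(-\frac{\alpha}{33k}\Big(\frac\alpha4\Big)^{1/(d-1)}\right).
\]
\end{theorem}

One can always take $k=n$, and $k=2$ suffices for the barbell graphs of Section~\ref{sec:examples}. The bound does not involve the spectral gap. The next remark shows that width two is the smallest possible.

\begin{remark}\label{rmk:commuting}
Let $\|W\|_2\le1$, $\alpha\le1$ and $\lmax\in\Sigma$. Suppose that the values of $W$ are simultaneously triangularizable over $\bC$, as is the case for scalar, constant or commuting weights. Then $\qrs\ge(1+\alpha\lmax)/(1+\alpha)>\lmax$. Indeed, Lemma~\ref{lem:standard}(ii) below reduces this to scalar weights, and for $|z|\le\alpha$, $z\ne-1$,
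\[
\operatorname{Re}\frac{1+\lmax z}{1+z}=\lmax+(1-\lmax)\operatorname{Re}\frac1{1+z}\ge\frac{1+\alpha\lmax}{1+\alpha}.
\]
\end{remark}

\subsubsection{Prescribed spectral gap}
Let $\mathcal P_\delta$ be the set of all aggregation matrices, of any size, with $\Sigma\subset[-1+\delta,1-\delta]$.

\begin{theorem}\label{thm:gap}
Let $\alpha\le1$ and $0<\delta\le1/2$.
\begin{itemize}
\item[(i)] There is an admissible sign-symmetric $W$, depending only on $\alpha$ and $\delta$, such that
\[
\qrs\le\exp\left(-\frac{c\,\alpha^2\sqrt\delta}{\log^2(2/\alpha)}\right)\qquad\text{for all }P\in\mathcal P_\delta ,
\]
where $c>0$ is an absolute constant.
\item[(ii)] For every $W$, bounded or not, some $P\in\mathcal P_\delta$ has $\qrs\ge\exp(-2\sqrt\delta)$. If $W$ is centered and $\|W\|_2\le1$, then some $P\in\mathcal P_\delta$ has $\qrs\ge\exp(-4\alpha^2\sqrt\delta)$.
\end{itemize}
\end{theorem}

On a graph with gap $\delta$, the non-residual network oversmooths on the depth scale $1/\delta$. By (i), residual connections with any fixed step can reduce this scale to $O(1/\sqrt\delta)$. By (ii), the dependence on $\delta$ in (i) is optimal, and the dependence on $\alpha$ is optimal up to the logarithm.

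\section{Proofs}\label{sec:proofs}

\subsection{Preliminary on Lyapunov exponents}\label{sec:prelim}
The following facts are standard. See \cite{FK83} for (ii) with invertible matrices, \cite{Her} for (iii), and \cite{Ran} for (iv). We include proofs because our matrices may be singular. All random matrices below have integrable $\log^+$ of the norm.

\begin{lemma}\label{lem:standard}\leavevmode
\begin{itemize}
\item[(i)] If $A^{(j)}\to A$ almost surely and $\sup_j\log^+\|A^{(j)}\|_2$ is integrable, then $\limsup_jL(A^{(j)})\le L(A)$.
\item[(ii)] If $A$ is block triangular, then $L(A)$ is the largest exponent of its diagonal blocks.
\item[(iii)] The function $z\mapsto L(A+zA')$ is subharmonic on $\bC$ or identically $-\infty$.
\item[(iv)] For each compact interval $J\subset(0,1)$ of positive length there is $\omega_J>0$ with the following property. If $v$ is subharmonic on $\bC$, $v(1)\ge a$, and $v(u)\le a+\varepsilon$ for $|u|\le2$, where $a\in\bR$, then $\max_Jv\ge a-\varepsilon/\omega_J$.
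\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply the reverse Fatou lemma to each term of the infimum in \eqref{eq:L}.

(ii) The diagonal blocks of a product are the products of the diagonal blocks, which gives one inequality. For the other, conjugate $A$ by deterministic diagonal matrices so that its off-diagonal blocks tend to zero. This does not change $L(A)$, and (i) applies.

(iii) Each term of the infimum in \eqref{eq:L} is subharmonic in $z$ or identically $-\infty$. Along $t=2^j$ these terms decrease to $L$.

(iv) Let $\omega_J$ be the harmonic measure of $J$ at the point $1$ in the slit disc $\{|u|<2\}\setminus J$. It is positive, and the maximum principle gives $a\le\omega_J\max_Jv+(1-\omega_J)(a+\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}(ii)]
Decompose $\bC^n$ into the Jordan blocks $V_i$ of $P$, with eigenvalues $\lambda_i$. By \cite[Lemmas 3.11 and 3.12]{CLCPR}, formula \eqref{eq:q} holds with $\gamma_W(\alpha\lambda_i)$ replaced by the top exponent of \eqref{eq:rs} on $\bC^d\otimes V_i$. On this space one layer is block triangular, and all its diagonal blocks equal $I+\alpha\lambda_iW$. Now apply Lemma~\ref{lem:standard}(ii).
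\end{proof}

\begin{lemma}\label{lem:apriori}
Let $\|W\|_2\le1$, and let $\nu$ be the expected empirical eigenvalue distribution of $W$. Then $U_\nu(\beta)\le\gamma_W(\beta)\le\log(1+|\beta|)$ on $\bC$. If $W$ is centered, then
\[
\gamma_W(\beta)\le\tfrac12\log(1+|\beta|^2)\quad(\beta\in\bC),\qquad\gamma_W(\beta)\ge\tfrac12\log(1-\beta^2)\quad(-1<\beta<1).
\]
\end{lemma}

\begin{proof}
The first claim follows from $|\det A|^{1/d}\le\|A\|_2$ and $\|I+\beta W\|_2\le1+|\beta|$.

If $\bE W=0$, then $\bE\|(I+\beta W)v\|_2^2\le(1+|\beta|^2)\|v\|_2^2$ for all $v$. A product of $t$ factors therefore has expected squared Frobenius norm at most $d(1+|\beta|^2)^t$, and Jensen's inequality gives the upper bound. For the lower bound, concavity gives
\[
\log|1+\beta w|\ge\log(1+\beta\operatorname{Re}w)\ge\frac{1+\operatorname{Re}w}2\log(1+\beta)+\frac{1-\operatorname{Re}w}2\log(1-\beta)
\]
for $|w|\le1$. Integrate against $\nu$, whose mean is $d^{-1}\bE\operatorname{tr}W=0$.
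\end{proof}

It is convenient to construct complex weights. A complex matrix $W$, viewed as a real-linear map, is a real matrix $W_\bR$ of twice the width that is unitarily equivalent to $W\oplus\overline W$. Hence
\begin{equation}\label{eq:real}
\|W_\bR\|_2=\|W\|_2,\qquad L(W_\bR)=L(W),\qquad\gamma_{W_\bR}(\beta)=\max\{\gamma_W(\beta),\gamma_W(\bar\beta)\}.
\end{equation}

\subsection{Imitating large scalar weights}
The scalar weight $-1/b$ annihilates the frequency $\beta=b$, but it is far too large when $b$ is small. We now build contractions that have nearly the same effect. One coordinate grows and writes its past values into a delay line. A rare weight reads the delay line and feeds it back.

Fix $0<\rho<1$, $0<\kappa\le1$ and integers $1\le m<d$. Index the coordinates of $\bC^d$ by $0,\dots,d-1$. Define matrices $M$ and $Z$ by
\begin{align*}
(Mv)_0&=\rho v_0,&(Mv)_1&=\kappa v_0,&(Mv)_j&=v_{j-1}\quad(j\ge2),\\
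(Zv)_0&=\kappa^{-1}\rho^mv_m,&(Zv)_j&=\rho^mv_{j+m}\quad(1\le j<d-m),&(Zv)_j&=0\quad(j\ge d-m).
\end{align*}
Let $\Pi$ be the projection onto the coordinates $j\ge d-m$, and set
\[
f=(1,\kappa\rho^{-1},\dots,\kappa\rho^{-(d-1)})^\top,\qquad H=\{v:v_0=0\}.
\]
Then $\bC^d=\bC f\oplus H$. The matrix $M$ preserves $H$ and is nilpotent there. Directly from the definitions,
\begin{gather}
Mf=\rho f,\qquad(Z+u\Pi)f=f-(1-u)\Pi f,\qquad\Pi f\in H,\label{eq:identities}\\
\|M\|_2\le\max\big\{1,\sqrt{\rho^2+\kappa^2}\big\},\qquad\|Z\|_2\le\rho^m/\kappa .\label{eq:norms}
\end{gather}
For $u=1$, the vector $f$ is an eigenvector of $-(Z+u\Pi)/b$ with the large eigenvalue $-1/b$. For small $u$ and large $m$, the same matrix is a contraction. Lemma~\ref{lem:standard}(iv) will let us pass from the first case to the second.

\begin{remark}\label{rmk:nondeg}
For $0<u\le1$, the matrices $M$ and $Z+u\Pi$ have nonnegative entries, and they map the positive vector $f$ to vectors that dominate $\rho f$ and $uf$ entrywise. Hence $L(W)>-\infty$ if $W$ takes finitely many values, each a nonzero scalar multiple of one of these two matrices.
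\end{remark}

\begin{proposition}\label{prop:imitate}
Given $S>0$, $0<b_0\le1$, $0<\rho<1$ and $0<\tau\le\rho/2$, put $\kappa=\sqrt{1-\rho^2}$. Let $m\ge1$ be the least integer with $\rho^m/\kappa\le b_0/2$, and set
\begin{equation}\label{eq:C}
C=3+\frac{3S}{b_0}\big(\kappa^{-1}(\rho/\tau)^m+2\big).
\end{equation}
Let $\varphi$ be a random holomorphic self-map of the open unit disc, and let $b$ be a random complex number with $|b|\ge b_0$, both taking finitely many values. For $0<p<1$ define
\begin{align*}
\Gamma(\beta)&=(1-p)\,\bE\log|1+\beta\varphi(\rho)|+p\,\bE\log|1-\beta/b|,\\
\Lambda(\beta)&=(1-p)\,\bE\log\big(|1+\beta\varphi(0)|+2S\tau\big)+p\log C .
\end{align*}
Let $K\subset\{|\beta|\le S\}$ be compact, and let $y:K\to\bR$ be continuous with $\max\{\Gamma,\Lambda\}\le y$ on $K$. Let $|\beta_*|\le S$ satisfy $\Gamma(\beta_*)\ge\Lambda(\beta_*)$.

Then for every $\varepsilon>0$ there are $d>m$ and $u\in J=[b_0/4,b_0/2]$ such that
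\begin{equation}\label{eq:W}
W=\begin{cases}\varphi(M)&\text{with probability }1-p,\\-(Z+u\Pi)/b&\text{with probability }p\end{cases}
\end{equation}
satisfies $\|W\|_2\le1$, $\gamma_W\le y+\varepsilon$ on $K$, and $\gamma_W(\beta_*)\ge\Gamma(\beta_*)-\varepsilon$.
\end{proposition}

\begin{proof}
By \eqref{eq:norms}, $M$ is a contraction with spectrum $\{0,\rho\}$. Von Neumann's inequality gives $\|\varphi(M)\|_2\le1$. For $u\in J$ we also have $\|Z+u\Pi\|_2\le b_0$, so $\|W\|_2\le1$. Write $\gamma_{d,u}$ for the function $\gamma_W$ of \eqref{eq:W}, now allowing any $u\in\bC$.

\emph{Step 1: comparison with $2\times2$ matrices.} Let $|\beta|\le S$ and $|u|\le2$. We use the norm $\|v\|_\tau=\sum_j\tau^j|v_j|$. Since $\tau\le\rho/2$,
\[
\|f\|_\tau\le2,\qquad\|\Pi f\|_\tau\le2^{1+m-d}.
\]
If $v=cf+h$ with $h\in H$, then $c=v_0$, so $|c|\le\|v\|_\tau$ and $\|h\|_\tau\le3\|v\|_\tau$. The operator norms of $M|_H$, $Z$ and $\Pi$ are at most $\tau$, $\kappa^{-1}(\rho/\tau)^m$ and $1$, respectively.

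First let $A=I+\beta\varphi(M)$. Then $Af=(1+\beta\varphi(\rho))f$ and $AH\subset H$. The Taylor coefficients of $\varphi$ have modulus at most one, and $\sum_{j\ge1}\tau^j\le2\tau$. Therefore
\[
\|Ah\|_\tau\le\big(|1+\beta\varphi(0)|+2S\tau\big)\|h\|_\tau\qquad(h\in H).
\]
Next let $A=I-(\beta/b)(Z+u\Pi)$. Its operator norm is at most $C/3$, and by \eqref{eq:identities},
\[
Af=(1-\beta/b)f+(\beta/b)(1-u)\Pi f .
\]
The last term lies in $H$ and has norm at most $\eta_d=6(S/b_0)2^{m-d}$.

Consequently, one factor $I+\beta W$ sends $cf+h$ to a vector $c'f+h'$ with
\[
\begin{pmatrix}|c'|\\\|h'\|_\tau\end{pmatrix}\le G(\beta,\eta_d)\begin{pmatrix}|c|\\\|h\|_\tau\end{pmatrix}\quad\text{entrywise},
\]
where, in the two cases of \eqref{eq:W},
\[
G(\beta,\eta)=\begin{pmatrix}|1+\beta\varphi(\rho)|&0\\0&|1+\beta\varphi(0)|+2S\tau\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}|1-\beta/b|&C\\\eta&C\end{pmatrix}.
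\]
These matrices are nonnegative, so the inequality can be iterated. This gives
\begin{equation}\label{eq:compare}
\gamma_{d,u}(\beta)\le L(G(\beta,\eta_d))\qquad(|\beta|\le S,\ |u|\le2).
\end{equation}

\emph{Step 2: the upper bound.} The matrix $G(\beta,0)$ is triangular, so its exponent is $\max\{\Gamma(\beta),\Lambda(\beta)\}$. By Lemma~\ref{lem:standard}(i), $L(G(\beta,\eta))$ is jointly upper semicontinuous in $(\beta,\eta)$. Since $K$ is compact, $y$ is continuous and $\eta_d\to0$, \eqref{eq:compare} shows that for large $d$ and all $|u|\le2$,
\[
\gamma_{d,u}\le y+\varepsilon\ \text{ on }K,\qquad\gamma_{d,u}(\beta_*)\le\Gamma(\beta_*)+\omega_J\varepsilon .
\]
The second inequality uses $\Gamma(\beta_*)\ge\Lambda(\beta_*)>-\infty$. Fix such a $d$.

\emph{Step 3: the lower bound.} For $u=1$, the vector $f$ is an eigenvector of every factor $I+\beta_*W$, with eigenvalue $1+\beta_*\varphi(\rho)$ or $1-\beta_*/b$. The law of large numbers gives $\gamma_{d,1}(\beta_*)\ge\Gamma(\beta_*)$. The function $u\mapsto\gamma_{d,u}(\beta_*)$ is subharmonic by Lemma~\ref{lem:standard}(iii). By Lemma~\ref{lem:standard}(iv) and Step 2, it is at least $\Gamma(\beta_*)-\varepsilon$ at some $u\in J$.
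\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}
Part (i) and its sign-symmetric version follow from Lemma~\ref{lem:apriori}. We prove (ii) and its sign-symmetric version together.

The map $\nu\mapsto U_\nu(\beta)$ is weakly upper semicontinuous. We may therefore replace $\nu$ by a finitely supported measure on $\{0<|a|<1\}\setminus\{-1/\beta:\beta\in B\}$ with $U_\nu\le y+\varepsilon$ on $B$. In the symmetric case we keep it invariant under negation. Let $S=\max_B|\beta|$ and $b_0=\min\{1,\min_B|\beta|\}$.

Fix $\beta_*\in B$ and put $\zeta=\bar\beta_*/|\beta_*|$. For each atom $a$ of $\nu$, let $\varphi_a$ be the automorphism of the disc with $\varphi_a(0)=a$ and $\varphi_a(1)=\zeta$. Take $\varphi=\varphi_a$ with $a\sim\nu$. In the symmetric case, require $\varphi_a(1)=i\zeta$ instead, and take $\varphi=\pm\varphi_a$ with an independent fair sign. In both cases $\varphi(0)$ has law $\nu$.

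Let $F(\rho)=\bE\log|1+\beta_*\varphi(\rho)|$. The function $e^F$ is continuous on $[0,1]$. By the choice of the atoms,
\[
-\infty<F(0)=U_\nu(\beta_*)<\ell(\beta_*)=F(1).
\]
Since $F(0)\le y(\beta_*)+\varepsilon$ and $F(1)\ge y(\beta_*)$, we can choose $\rho\in(0,1)$ with
\[
F(\rho)>F(0),\qquad|F(\rho)-y(\beta_*)|<2\varepsilon .
\]
Next choose $\tau\le\rho/2$ so small that $\int\log(|1+\beta a|+2S\tau)\,d\nu(a)$ is less than $y(\beta)+2\varepsilon$ for all $\beta\in B$, and less than $F(\rho)$ for $\beta=\beta_*$.

Let $B'=B\setminus\{\beta_*\}$, or $B'=B\setminus\{\pm\beta_*\}$ in the symmetric case. Let $b$ be uniform on $B'\cup\{\pm2S\}$. The two extra points only ensure that this set is nonempty. For every $p$ we have $\Gamma=-\infty$ on $B'$, while $\Gamma(\beta_*)\to F(\rho)$ as $p\to0$. In the symmetric case $\Gamma$ is even. The constant $C$ does not depend on $p$, so for small $p$,
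\[
\max\{\Gamma,\Lambda\}\le y+2\varepsilon\ \text{ on }B,\qquad\Gamma(\beta_*)\ge\max\{\Lambda(\beta_*),\,y(\beta_*)-2\varepsilon\}.
\]
Proposition~\ref{prop:imitate} now gives a finitely valued contraction $W_{\beta_*}$ whose exponent is at most $y+3\varepsilon$ on $B$ and at least $y(\beta_*)-3\varepsilon$ at $\beta_*$. It is sign-symmetric in the symmetric case.

Let $W$ be the direct sum of independent blocks $W_{\beta_*}$, $\beta_*\in B$, and of an independent scalar block with law $\nu$. The scalar block has exponent $U_\nu\le y+\varepsilon$, and it ensures $L(W)>-\infty$. Thus $|\gamma_W-y|\le3\varepsilon$ on $B$, and $W$ is sign-symmetric in the symmetric case. By \eqref{eq:real}, $W_\bR$ is admissible and satisfies the same estimate. Since $\varepsilon$ was arbitrary, the proof is complete. \qed

\subsection{Proofs of Theorems~\ref{thm:bounded} and~\ref{thm:centered}}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
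Lemma~\ref{lem:apriori} and \eqref{eq:q} give $\qrs\ge m_P(\alpha)/(1+\alpha)$.

Conversely, let $m'>m_P(\alpha)$, and choose $\nu$ with $U_\nu(\alpha\lambda)\le\log m'$ for all $\lambda\in\Sigma$. On $B=\alpha\,\spec(P)\setminus\{0\}$ define
\[
y(\alpha)=\log(1+\alpha),\qquad y(\beta)=\min\{\log m',\log(1+|\beta|)\}\quad(\beta\ne\alpha).
\]
Theorem~\ref{thm:profile}(ii) applies to $y$. If $0\in\Sigma$, then also $\gamma_W(0)=0=U_\nu(0)\le\log m'$. We obtain admissible weights with $\qrs\le e^{2\varepsilon}m'/(1+\alpha)$, which proves the formula.

The choice $\nu=\delta_0$ gives $m_P(\alpha)\le1$, and the triangle inequality gives $m_P(\alpha)\ge1-\alpha\lmin$. These bounds agree if $0\in\Sigma$. If $\Sigma\subset[0,1)$ and $\alpha\le1$, the lower bound is attained by $\nu=\delta_{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centered}]
The lower bound follows from the centered estimates in Lemma~\ref{lem:apriori}. For the converse, let $B=\{\pm\alpha\lambda:\lambda\in\spec(P)\}\setminus\{0\}$ and $\nu=\frac12(\delta_1+\delta_{-1})$. Define
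\[
y(\pm\alpha)=\tfrac12\log(1+\alpha^2),\qquad y(\beta)=U_\nu(\beta)=\tfrac12\log(1-\beta^2)\quad(|\beta|<\alpha).
\]
Apply Theorem~\ref{thm:profile}(iii), substitute in \eqref{eq:q}, and let $\varepsilon\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:restricted}}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Use the matrices $M,Z,\Pi$ with $\kappa=1$, $m=d-1$ and $\rho=(\alpha/4)^{1/(d-1)}$. Choose $b_1,\dots,b_k\in[\alpha/2,\alpha)$ so that they include $\alpha\lambda$ for every eigenvalue $\lambda\in(1-1/k,1)$. For an integer $N\ge2$ and $u\in\bC$, let
\[
W_{N,u}=\begin{cases}M/2&\text{with probability }1-1/N,\\-(Z+u\Pi)/b_j&\text{with probability }1/(kN),\quad j=1,\dots,k,\end{cases}
\]
and write $\gamma_{N,u}=\gamma_{W_{N,u}}$. For $u\in J=[\alpha/8,\alpha/4]$, these weights are admissible by \eqref{eq:norms} and Remark~\ref{rmk:nondeg}. Below, $N\to\infty$, and all constants and error terms are uniform in $|u|\le2$.

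\emph{Step 1: a bound at every frequency.} For fixed $\beta\in[-\alpha,\alpha]$, the matrix $I+\beta M/2$ has spectral radius $\theta(\beta)=\max\{1,1+\beta\rho/2\}$. There are norms in which its operator norm is arbitrarily close to $\theta(\beta)$. The other factors are bounded and have total probability $1/N$. Hence
\begin{equation}\label{eq:generic}
\gamma_{N,u}(\beta)\le\log\theta(\beta)+o(1).
\end{equation}

\emph{Step 2: the constant frequency.} For $u=1$, the common eigenvector $f$ gives $\gamma_{N,1}(\alpha)\ge\log\theta(\alpha)-O(1/N)$, because no $b_j$ equals $\alpha$. By \eqref{eq:generic} and Lemma~\ref{lem:standard}(iii)--(iv), there are $u_N\in J$ with
\begin{equation}\label{eq:top}
\gamma_{N,u_N}(\alpha)\ge\log\theta(\alpha)-o(1).
\end{equation}

\emph{Step 3: the frequencies $b_j$.} Let $\beta=b_j$, $\theta=\theta(\beta)>1$ and $D=I+\beta M/2$. Since $D$ is unipotent on $H$,
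\[
D^t=\theta^tfe_0^\top+O\big((1+t)^d\big),
\]
where $e_0$ is the first coordinate vector. In particular, there is $C_1\ge1$ such that a product of $N$ factors, of which $r$ are rare, has norm at most $C_1^{r+1}\theta^N$. Note that $\bE r=1$.

The $j$-th rare factor is $A=I-(Z+u\Pi)$, and $e_0^\top Af=0$ by \eqref{eq:identities}. So the leading term of $D^{t'}AD^t$ vanishes, and for $t+t'=N-1$,
\[
\|D^{t'}AD^t\|_2=O\big(N^{2d}\,\theta^{N-\min\{t,t'\}}\big).
\]
For each $t\in\{0,\dots,N-1\}$, this sequence of factors occurs with probability $(kN)^{-1}(1-1/N)^{N-1}\ge(ekN)^{-1}$. These events are disjoint, and $\sum_t\min\{t,N-1-t\}=N^2/4+O(N)$. Using products of length $N$ in the infimum in \eqref{eq:L}, we get
\begin{equation}\label{eq:resonant}
\gamma_{N,u}(b_j)\le\Big(1-\frac1{4ek}\Big)\log\theta(b_j)+o(1)\le\Big(1-\frac1{4ek}\Big)\log\theta(\alpha)+o(1).
\end{equation}

\emph{Step 4: conclusion.} Take $u=u_N$ and $\lambda\in\Sigma$. Since $\alpha\rho/2\le1/2$,
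\[
\log\theta(\alpha)\ge\frac{\alpha\rho}3,\qquad\log\theta(\alpha)-\log\theta\big(\alpha(1-1/k)\big)\ge\frac{\alpha\rho}{3k}.
\]
Combine \eqref{eq:top} with \eqref{eq:resonant} if $\lambda>1-1/k$, and with \eqref{eq:generic} otherwise. In both cases,
\[
\gamma_{N,u}(\alpha)-\gamma_{N,u}(\alpha\lambda)\ge\frac{\alpha\rho}{12ek}-o(1).
\]
As $\Sigma$ is finite and $12e<33$, the theorem follows for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $a=1-\delta\ge1/2$.

(i) Let $X$ be the increasing affine map that sends $[\alpha^2/8,\alpha^2a^2]$ onto $[-1,1]$. Then
\[
X(0)=-\frac{a^2+1/8}{a^2-1/8}\in[-3,-1],\qquad X(\alpha^2)=1+\frac{2(1-a^2)}{a^2-1/8}\ge1+2\delta .
\]
Let $T_k$ be the Chebyshev polynomial of degree $k$. Let $b$ be uniform on the $2k$ real roots of $\beta\mapsto T_k(X(\beta^2))$. Then $b$ is sign-symmetric, $|b|\ge\alpha/3$, and
\[
\bE\log|1-\beta/b|=g(\beta)-g(0),\qquad\text{where}\quad g(\beta)=\frac1{2k}\log|T_k(X(\beta^2))| .
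\]
We use $|T_k|\le1$ on $[-1,1]$ and $|T_k(\pm\cosh s)|=\cosh ks$. Since $\frac12\operatorname{arccosh}3<1$, for real $\beta$ we obtain
\[
0\le g(0)\le1,\qquad g(\beta)\le1\ \text{ if }\beta^2\le\alpha^2/8,\qquad g(\beta)\le0\ \text{ if }\alpha^2/8\le\beta^2\le\alpha^2a^2 .
\]
Also $g(\alpha)\ge\operatorname{arcsinh}\sqrt\delta-(\log2)/(2k)$. Fix $k$ so large that $g(\alpha)\ge\sqrt\delta/2$.

In Proposition~\ref{prop:imitate}, take $\varphi(z)=\pm iz$ with a fair sign, and
\[
S=\beta_*=\alpha,\qquad b_0=\frac\alpha3,\qquad\rho=\frac12,\qquad\tau=\frac\alpha{100},\qquad p=\frac{\alpha^2}{100\log C}.
\]
Here $m=O(\log(2/\alpha))$, so \eqref{eq:C} gives $1\le\log C=O(\log^2(2/\alpha))$ with an absolute constant. For real $\beta$,
\[
\Gamma(\beta)=(1-p)\psi(\beta)+p\big(g(\beta)-g(0)\big),\qquad\text{where}\quad\psi(\beta)=\tfrac12\log(1+\beta^2/4).
\]
If $\beta^2\le\alpha^2/8$, then $(1-p)(\psi(\alpha)-\psi(\beta))\ge0.99\cdot\frac7{80}\alpha^2\ge0.08\alpha^2$. Together with $p\le0.01\alpha^2$, the monotonicity of $\psi$ in $|\beta|$ and the bounds on $g$, this gives
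\[
\Gamma(\alpha)\ge0.07\alpha^2,\qquad\Gamma(\beta)\le\Gamma(\alpha)-p\sqrt\delta/2\quad\text{on }K=[-\alpha a,\alpha a].
\]
Moreover, $\Lambda\le2\alpha\tau+p\log C=0.03\alpha^2\le\Gamma(\alpha)-p$.

The proposition therefore applies with the constant function $y=\Gamma(\alpha)-p\sqrt\delta/2$ and $\varepsilon=p\sqrt\delta/8$. It gives a sign-symmetric $W$ with
\[
\max_K\gamma_W\le\gamma_W(\alpha)-p\sqrt\delta/4 .
\]
By \eqref{eq:real} and Remark~\ref{rmk:nondeg}, $W_\bR$ is admissible and has the same exponents at real $\beta$. Now \eqref{eq:q} proves (i).

(ii) This is the classical Bernstein--Walsh argument; see \cite{Ran}. The function $z\mapsto\gamma_W(\alpha a(z+z^{-1})/2)$ is subharmonic on $\bC\setminus\{0\}$. Its maximum $F(s)$ on the circle $|z|=e^s$ is therefore convex in $s$. We have
\[
F(0)=\max_{-a\le\lambda\le a}\gamma_W(\alpha\lambda)\ge\gamma_W(0)=0,\qquad\gamma_W(\alpha)\le F(s_0),
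\]
where $s_0=\operatorname{arccosh}(1/a)\le\sqrt{2(1/a-1)}\le2\sqrt\delta<3/2$.

Since $\gamma_W(\beta)\le\log(1+|\beta|)+\bE\log^+\|W\|_2$, we have $F(s)\le s+O(1)$ as $s\to\infty$. Convexity then gives $F(s_0)-F(0)\le s_0\le2\sqrt\delta$. If $W$ is centered and $\|W\|_2\le1$, Lemma~\ref{lem:apriori} gives $F(3/2)\le\frac12\alpha^2\cosh^2(3/2)\le3\alpha^2$. In that case convexity gives $F(s_0)-F(0)\le2\alpha^2s_0\le4\alpha^2\sqrt\delta$.

Finally, choose $\lambda\in[-a,a]$ with $\gamma_W(\alpha\lambda)=F(0)$, and take
\[
P=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}\in\mathcal P_\delta .
\]
Then $\Sigma=\{\lambda\}$, and $\qrs\ge\min\{1,e^{F(0)-F(s_0)}\}$.
\end{proof}

\section{Examples}\label{sec:examples}

The numbers in this section are evaluations of the theorems; no simulations are involved.

\subsection{Barbell graphs}
Join two complete graphs on $N\ge6$ vertices by one edge, and let $P$ be the simple random walk. The symmetrized form of $P$ differs from a matrix of rank two by at most $2/(N-1)<1/2$ in norm. So at most one eigenvalue lies in $(1/2,1)$, and Theorem~\ref{thm:width} applies with $k=2$. The test vector equal to $\pm1$ on the two cliques shows that $\lmax\ge1-2/(N(N-1))$. For every $\alpha\le1$ we obtain a distribution on at most three real $2\times2$ matrices for which
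\[
\qrs\le e^{-\alpha^2/264},\qquad\text{while}\qquad\qnrs\ge1-\frac2{N(N-1)} .
\]
As $N$ grows, the non-residual rate tends to $1$, and the residual rate stays bounded away from $1$. At width $d\ge1+\log(4/\alpha)$ the bound improves to $\qrs\le e^{-\alpha/180}$. Thus logarithmic width already forces safe steps to be $O(1-\lmax)$ on these graphs.

\subsection{Citation networks}
The experiments of \cite{CLCPR} use $\alpha=0.1$, and report $\lmax=0.99638$ and $\lmax=0.99874$ for the largest components of Cora and CiteSeer. On either graph, Theorem~\ref{thm:bounded} gives weights of norm at most one with $\qrs<0.91$. Theorem~\ref{thm:centered} gives sign-symmetric weights of norm at most one with $\qrs<0.9951$. Both values are below the non-residual rates. So boundedness and sign symmetry of the weights do not by themselves explain the improvement observed there.

\section{Conclusion}\label{sec:conclusion}

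We determined the worst oversmoothing rate of linear residual GNNs with bounded i.i.d.\ weights on every graph, and with centered weights on every graph with real spectrum. When the spectral gap is small, a guarantee covering all bounded weights requires a step of the order of the gap. For centered weights it requires a step of the order of the square root of the gap. Larger steps can be justified only by further structure, such as the Gaussian or commuting structure used in \cite{CLCPR}.

Our distributions are constructed adversarially, and the results do not say that standard initializations behave in this way. Like the rates in \cite{CLCPR}, they concern linear dynamics in the limit of infinite depth. The widths in Theorems~\ref{thm:bounded} and~\ref{thm:centered} depend on $P$, on $\alpha$ and on the accuracy. We do not know whether the power of $\alpha$ in Theorem~\ref{thm:width} is optimal at fixed width, or whether the logarithm in Theorem~\ref{thm:gap} is needed.

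\end{document}
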